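# Cross-validation for the semiparametric discrete triangular kernel estimator: limit laws and second-order global error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semiparametric estimator of a count distribution corrects a fitted Poisson law by a discrete kernel smoother. This paper studies least-squares cross-validation for this estimator when the Poisson mean is estimated, the support may be infinite and the criterion is minimized over all bandwidths. The kernel is the symmetric triangular kernel of arm $a$, or another kernel of bounded arm satisfying regularity and non-degeneracy conditions. Under moments of order $2a$ and $4a$ respectively, the mean and variance of the criterion are expanded uniformly in the bandwidth, which sharpens and corrects a theorem of Senga Kiessé and Cuny. If $\mathbb EX^a<\infty$, the selected bandwidth satisfies $n\hat h\to\kappa$ almost surely, with $\kappa$ explicit; otherwise $\liminf n\hat h=0$. When $\kappa>0$, a moment of order $\max(2,4a/3)$ gives root-$n$ asymptotic normality of $n\hat h$, and this order cannot be lowered for $a\ge2$. When $\kappa>0$ and $\mathbb EX^a<\infty$, the global error of the cross-validated estimator is determined up to $o(n^{-2})$. Examples show that it can be smaller than the error of the best deterministic bandwidth, or larger than that of the raw frequencies.

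**Keywords:** count data; cross-validation; discrete associated kernel; mean integrated squared error; optimal bandwidth; Poisson start

## 1. Introduction

Let $X,X_1,X_2,\dots$ be independent counts with probability mass function (p.m.f.) $f$ on $\mathbb N=\{0,1,\dots\}$. Assume $f(0)<1$ and write $\theta=\mathbb EX\in(0,\infty]$. Let $p(x;t)=e^{-t}t^x/x!$. Following Hjort and Glad [1], Kokonendji et al. [2] regard $f$ as a Poisson p.m.f. times a correction factor, and estimate it by

$$\hat f_{n,h}(x)=\frac1n\sum_{i=1}^nK_{x,h}(X_i)\frac{p(x;\hat\theta)}{p(X_i;\hat\theta)},\qquad x\in\mathbb N. \tag{1}$$

Here $n\ge2$, $\hat\theta$ is the sample mean and $K_{x,h}$ is a discrete associated kernel. The cross-validated bandwidth $\hat h$ is a minimizer of

$$\mathrm{CV}(h)=\sum_{x\in\mathbb N}\hat f_{n,h}^2(x)-\frac2n\sum_{i=1}^n\hat f_{n,h,-i}(X_i), \tag{2}$$

where $\hat f_{n,h,-i}$, including its Poisson mean, is computed without $X_i$.

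The closest earlier result is Theorem 2.3 of Senga Kiessé and Cuny [3]. With the Poisson mean held fixed, it gives the expectation of $\mathrm{CV}(h)$ up to $o(h^2)+O(1/n)$, together with a formula for the variance. Useful bandwidths are of order $1/n$ and change the mean integrated squared error (MISE) by an amount of order $n^{-2}$. That precision is therefore insufficient to locate $\hat h$. The comparison of the errors at the cross-validated and at an optimal bandwidth is left open in Remark 2.2(ii) of [3]. Similar expansions for the nonparametric estimator appear in [4], and Bayesian bandwidths for (1) are discussed in [5].

More is known for finitely many cells and no parametric start. Bowman et al. [6] studied the optimality of cross-validation, and Grund [7] the squared error of the cross-validated estimator. Ouyang et al. [8] showed that the selected parameter is of order $1/n$ except for uniformly distributed variables, and Chu et al. [9] gave plug-in formulae. On an infinite support, Pastukhov [10] cross-validates the weight of a mixture of two estimators. These results do not apply to (1). Its weights $p(x;\hat\theta)/p(X_i;\hat\theta)$ are random and unbounded, and its MISE can be infinite for every positive bandwidth.

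The present work treats (1) and (2) as they are computed in practice. The kernels have a bounded arm $a$. This class is narrower than the one named in Theorem 2.3 of [3], but it contains the triangular kernels used there. For those kernels we prove the following.

- If $\mathbb EX^{2a}<\infty$, the remainder in the mean of the criterion is $o(h/n)$, uniformly in $h$. If $\mathbb EX^{4a}<\infty$, we obtain the correct leading term of its variance.
- If $\mathbb EX^a<\infty$, then $n\hat h$ converges almost surely to an explicit $\kappa\ge0$. No positive limit is possible without this moment.
- If $\kappa>0$ and $\mathbb EX^{\max(2,4a/3)}<\infty$, then $\sqrt n(n\hat h-\kappa)$ is asymptotically normal. The exponent is sharp for $a\ge2$.
- If $\kappa>0$ and $\mathbb EX^a<\infty$, we find the $n^{-2}$ term of the error of $\hat f_{n,\hat h}$. This gives the comparison requested in [3].

Section 2 states the results, and Section 3 applies them to distributions for which the constants can be computed exactly. Section 4 lists the cases left open. All proofs are in the appendix.

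## 2. Semiparametric kernel estimator

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\ell^2(\mathbb N)$, $\delta_y$ for the unit mass at $y$, and $f_n$ for the empirical p.m.f. The index $k$ runs over $\pm1,\dots,\pm a$. The bandwidth ranges over $[0,\infty]$, and $s=\min(h,1)$. Positive constants $c,C$ depend only on the kernel and on $f$.

### 2.1. Discrete associated kernels of bounded arm

Let $a\ge1$ be an integer, let $K_{x,h}$ be a p.m.f. on $\{x-a,\dots,x+a\}$, and put $u_k(x,h)=K_{x,h}(x+k)$. We assume:

**C1.** Each $u_k(x,\cdot)$ is continuous on $[0,\infty]$ and twice continuously differentiable on $[0,1]$, with second derivative bounded uniformly in $x$.

**C2.** $u_k(x,h)\le Cs$ for all $x$, and $u_k(x,h)\ge cs$ whenever $x+k\ge0$.

The symmetric triangular kernel of [11] is

$$u_k(x,h)=\frac{w_k(h)}{1+\sum_jw_j(h)},\qquad w_k(h)=1-\Big(\frac{|k|}{a+1}\Big)^h. \tag{3}$$

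It satisfies C1 and C2. So does its version restricted to $\mathbb N$ and renormalized.

Set $v_k(x,h)=u_k(x,h)/s$, extended by continuity to $h=0$. For (3), $v_k(x,0)=\log\{(a+1)/|k|\}$. For $t>0$ define

$$S_{k,t}g(x)=t^{-k}\frac{(x+k)!}{x!}\,g(x+k),\qquad L_{h,t}g(x)=\sum_kv_k(x,h)\{S_{k,t}g(x)-g(x)\}, \tag{4}$$

with $S_{k,t}g(x)=0$ if $x+k<0$. For a sample of zeros we use the limiting value $S_{k,0}\delta_0=0$. Then (1) becomes

$$\hat f_{n,h}=f_n+sL_{h,\hat\theta}f_n. \tag{5}$$

The last condition says that smoothing creates some bias.

**C3.** $L_{h,t}f$ is not identically zero, for every $h\in[0,\infty]$ and every finite $t\ge\theta$.

**Proposition 2.1.** *For the triangular kernel (3), C3 holds for every $f$. For its renormalized version, C3 holds for every $f$ that is not Poisson.*

Conditions C1–C3 are assumed from now on. For the kernel (3) they place no restriction on $f$.

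### 2.2. Global squared error

Let $g$ be a p.m.f. with finite moment of order $a$ and mean $m=m(g)>0$. Write $S_kg=S_{k,m}g$ and

$$b_h(g)=L_{h,m}g,\qquad B_h(g)=\|b_h(g)\|^2,\qquad T_h(g)=\sum_k\sum_xv_k(x,h)\,\tau_k(g)(x), \tag{6}$$

where

$$\tau_k(g)(x)=g(x)\Big\{1-g(x)+\Big(1-k+\frac{kx}m\Big)S_kg(x)\Big\}. \tag{7}$$

When $\mathbb EX^a<\infty$, abbreviate $B_h=B_h(f)$ and $T_h=T_h(f)$, and set

$$b=b_0(f),\qquad B=B_0>0,\qquad T=T_0,\qquad \kappa=T_+/B,$$

where $T_+=\max(T,0)$. Let $\mathrm{MISE}(h)=\mathbb E\|\hat f_{n,h}-f\|^2$, so that $\mathrm{MISE}(0)=(1-\|f\|^2)/n$.

**Theorem 2.2.** *For $h>0$, $\mathrm{MISE}(h)$ is finite if and only if $\mathbb EX^{2a}<\infty$. In that case, uniformly in $h\in[0,\infty]$,*

$$\mathrm{MISE}(h)=\mathrm{MISE}(0)+s^2\{B_h+o(1)\}-\frac{2s}n\{T_h+o(1)\}, \tag{8}$$

*and every minimizer $h_{\rm opt}$ satisfies*

$$nh_{\rm opt}\to\kappa,\qquad \mathrm{MISE}(h_{\rm opt})=\frac{1-\|f\|^2}n-\frac{T_+^2}{Bn^2}+o(n^{-2}). \tag{9}$$

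**Remark 2.1.** If $\theta$ were known, the factor $1-k+kx/m$ in (7) would be replaced by 1. Estimating the Poisson mean thus affects the leading constant of the optimal bandwidth.

### 2.3. Cross-validation function

Define

$$\beta_{n,k}(z)=n\big\{(1-1/n)^{k-1}(1-z/n)^{-k}-1\big\} \tag{10}$$

for $0\le z\le n/2$ if $k>0$, and for $0\le z\le n$ if $k<0$. For larger $z$, continue $\beta_{n,k}$ along its tangent line. Let

$$\tau_{n,k}(g)(x)=g(x)\Big[\frac n{n-1}\{1-g(x)\}+\beta_{n,k}(x/m)\,S_kg(x)\Big],\qquad \tau_{n,k}(\delta_0)=0,$$

and let $T_{n,h}(g)$ be $T_h(g)$ with $\tau_{n,k}$ in place of $\tau_k$.

**Theorem 2.3.**

(i) *For every sample and every $h$,*

$$\mathrm{CV}(h)-\mathrm{CV}(0)=s^2B_h(f_n)-\frac{2s}nT_{n,h}(f_n). \tag{11}$$

*If $\mathbb EX^a<\infty$, then almost surely*

$$\sup_h\big\{|B_h(f_n)-B_h|+|T_{n,h}(f_n)-T_h|\big\}\to0. \tag{12}$$

(ii) *If $\mathbb EX^{2a}<\infty$, then uniformly in $h$,*

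$$\mathbb E\{\mathrm{CV}(h)\}=\mathrm{MISE}(h)-\|f\|^2+o(s/n). \tag{13}$$

(iii) *If $\mathbb EX^{4a}<\infty$, then uniformly in $h$,*

$$\mathrm{Var}\{\mathrm{CV}(h)\}=\frac4n\Big[\sum_xf^3(x)-\Big\{\sum_xf^2(x)\Big\}^2\Big]+O\Big(\frac{s^2}n+\frac1{n^2}\Big). \tag{14}$$

**Remark 2.2.**

(i) The leading term of (14) differs from the one in Theorem 2.3 of [3], which involves the Poisson start. At $h=0$ the criterion does not depend on the start, and (14) can be read directly from (26) below.

(ii) Remark 2.2(ii) of [3] asks for uniform control of $\mathrm{CV}(h)+\|f\|^2-\mathrm{MISE}(h)$. This quantity is in general of order $n^{-1/2}$, but its main fluctuation does not depend on $h$. When $\mathbb EX^{2a}<\infty$, Equations (8), (11) and (12) show that it differs from its value at $h=0$ by $o(s^2+s/n)$, almost surely and uniformly in $h$.

### 2.4. Cross-validated bandwidth

Let $\hat h$ be any measurable minimizer of CV over $[0,\infty]$. When $\mathbb EX^a<\infty$, define the influence function

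$$\psi(y)=\frac{d}{dr}\Big|_{r=0}\frac{T_0\{(1-r)f+r\delta_y\}}{B_0\{(1-r)f+r\delta_y\}}. \tag{15}$$

It can be written out from (6), (7) and (22). It satisfies $|\psi(y)|\le C(1+y)^a$ and $\mathbb E\psi(X)=0$.

**Theorem 2.4.**

(i) *Without any moment condition, $\|\hat f_{n,\hat h}-f_n\|\le Cn^{-1/2}$ for every sample, where $C$ depends only on the kernel. Almost surely, $\hat h=O(1/n)$ and*

$$\hat h=\frac{\{T_{n,0}(f_n)\}_+}{nB_0(f_n)}+O(n^{-2}). \tag{16}$$

(ii) *If $\mathbb EX^a<\infty$, then $n\hat h\to\kappa$ almost surely. If moreover $T<0$, then almost surely $\hat h=0$ for all large $n$. If $\mathbb EX^a=\infty$, then $\liminf n\hat h=0$ almost surely.*

(iii) *If $\mathbb EX^{\max(2,4a/3)}<\infty$ and $T>0$, then $\sigma^2=\mathbb E\psi^2(X)$ is finite and*

$$\sqrt n(n\hat h-\kappa)=\frac1{\sqrt n}\sum_{i=1}^n\psi(X_i)+o_p(1)\ \xrightarrow{d}\ \mathcal N(0,\sigma^2).$$

(iv) *Let $a\ge2$ and $f(x)\sim c_0x^{-1-\alpha}$, where $c_0>0$ and $(4a-2)/3<\alpha<4a/3$. If $T>0$, then $\sqrt n(n\hat h-\kappa)\to-\infty$ in probability.*

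Thus $n\hat h$ has a positive almost sure limit if and only if $\mathbb EX^a<\infty$ and $T>0$. The distributions in (iv) have all moments of order below $\alpha$, and Section 3.3 shows that they exist for the kernel (3). Hence $4a/3$ cannot be lowered in (iii). The relative error $n^{-1/2}$ in (iii) contrasts with the rate $n^{-1/10}$ of cross-validation for continuous densities [12].

### 2.5. Global squared error at the cross-validated bandwidth

Let $\mathrm{MISE}_{\rm cv}=\mathbb E\|\hat f_{n,\hat h}-f\|^2$. The same sample is used for selection and for estimation.

**Theorem 2.5.** *Without any moment condition, $\mathrm{MISE}_{\rm cv}=\mathrm{MISE}(0)+O(n^{-3/2})$. If $\mathbb EX^a<\infty$, the remainder is $O(n^{-2})$, and it is $o(n^{-2})$ when $T<0$. If $\mathbb EX^a<\infty$ and $T>0$, then*

$$\mathrm{MISE}_{\rm cv}=\frac{1-\|f\|^2}n+\frac1{n^2}\Big(\Gamma-\frac{T^2}B\Big)+o(n^{-2}),\qquad\Gamma=2\,\mathrm{Cov}\{\psi(X),b(X)\}. \tag{17}$$

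*If in addition $\mathbb EX^{2a}<\infty$, then $n^2\{\mathrm{MISE}_{\rm cv}-\mathrm{MISE}(h_{\rm opt})\}\to\Gamma$.*

**Remark 2.3.**

(i) Expansion (17) remains valid when $\mathbb EX^a<\infty=\mathbb EX^{2a}$, although every deterministic $h>0$ then has infinite MISE. The term $\Gamma$ is analogous to the divergence term in Stein's risk formula [13].

(ii) The benchmark written in Remark 2.2(ii) of [3] is the nonparametric estimator $f_n+s\tilde L_hf_n$, where $\tilde L_hg(x)=\sum_kv_k(x,h)\{g(x+k)-g(x)\}$. This estimator is linear in $f_n$. Direct calculation gives (8) for it, with $\tilde B_h=\|\tilde L_hf\|^2$ and $\tilde T_h=\sum_{k,x}v_k(x,h)f(x)\{1-f(x)+f(x+k)\}$. For the kernel (3), $\tilde L_hf$ is negative at the smallest mode of $f$, so $\tilde B_h>0$ and (9) holds too. Under the conditions of (17), $\mathrm{MISE}_{\rm cv}$ minus the smallest MISE of this estimator is therefore $n^{-2}(\Gamma-T^2/B+\tilde T_0^2/\tilde B_0)+o(n^{-2})$.

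## 3. Applications

This section uses the kernel (3), and $\lambda=\log2$.

### 3.1. Poisson counts

Let $a=1$ and $f=p(\cdot\,;\theta)$. Then $S_1f=f$ and $S_{-1}f=f-f(0)\delta_0$, so

$$b=-\lambda e^{-\theta}\delta_0,\qquad T=2\lambda(1-e^{-2\theta}),\qquad\kappa=2(e^{2\theta}-1)/\lambda.$$

Both $h_{\rm opt}$ and $\hat h$ are asymptotic to $\kappa/n$. The approximation in Equation (7) of [3] gives the constant $1/(2\lambda)$ in this case, because it omits the bias at the origin.

### 3.2. Two-point distributions

Let $a=1$ and $f=(1-q)\delta_0+q\delta_1$. On $\{0,1,2\}$ we have $b=\lambda(2q-1,\,-q-q^2,\,q^2/2)$, and

$$B=\lambda^2\big(1-4q+5q^2+2q^3+\tfrac54q^4\big),\qquad T=\lambda q(1-q)(3+2q).$$

For $y\in\{0,1\}$, $\psi(y)=(y-q)\,d\kappa/dq$. Hence $\Gamma=2\lambda q(1-q)(1-3q-q^2)\,d\kappa/dq$.

**Table 1.** Second-order constants for two-point distributions.

| $q$ | $T^2/B$ | $\Gamma$ | Consequence for large $n$ |
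|---|---|---|---|
| $1/3$ | $1936/909\approx2.13$ | $-17200/91809\approx-0.19$ | $\mathrm{MISE}_{\rm cv}<\mathrm{MISE}(h_{\rm opt})$ |
| $1/2$ | $64/37\approx1.73$ | $4356/1369\approx3.18$ | $\mathrm{MISE}_{\rm cv}>\mathrm{MISE}(0)$ |

The constants are continuous in $f$ for the norm $\sum_x(1+x)^a|f(x)|$. Mixing with a small Poisson component therefore gives both behaviours with $f>0$ on all of $\mathbb N$.

### 3.3. Sign of $T$

For $a=1$,

$$\frac T\lambda=2(1-\|f\|^2)+\sum_xf(x)f(x+1)\Big\{\frac{x(x+1)}{\theta^2}+\frac{2\theta}{x+1}-1\Big\}.$$

Since $1-\|f\|^2\ge2\sum_xf(x)f(x+1)$, we have $T>0$ for every non-degenerate $f$ with finite mean.

For any $a$, the distributions of Section 3.2 have $T>0$, because $\sum_x\tau_k(f)(x)=2q(1-q)$ when $|k|\ge2$. By continuity, adding a small power-law component yields the distributions required in Theorem 2.4(iv).

Negative values also occur. For $a=2$ and $f=(1-q)\delta_0+q\delta_2$, we have $T\sim-\log(3/2)/(2q)$ as $q\to0$.

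## 4. Concluding remarks

For triangular kernels and $T>0$, cross-validation recovers the constant $\kappa$ under a moment of order $a$, whereas a finite MISE at a fixed positive bandwidth requires order $2a$. Recovering $\kappa$ does not mean attaining the optimal error. The cost $\Gamma/n^2$ of selection has the same order as the gain from smoothing, and it can have either sign.

Four cases are not settled here: kernels of unbounded arm, the renormalized kernel when $f$ is exactly Poisson, the constant in (17) when $T=0$, and the sharpness of the second moment in Theorem 2.4(iii) when $a=1$.

## Appendix

### Proof of Proposition 2.1

Suppose $L_{h,t}f\equiv0$. Let $\omega=f/p(\cdot\,;t)$ on $\mathbb N$ and $\omega=0$ on the negative integers. Since $S_{k,t}f(x)=p(x;t)\omega(x+k)$,

$$\sum_kv_k(x,h)\{\omega(x+k)-\omega(x)\}=0,\qquad x\ge0.$$

For the kernel (3), $v_k=v_{-k}>0$ does not depend on $x$. Put $Q(z)=\sum_kv_k(z^k-1)$ and $W(z)=\sum_{x\ge0}\omega(x)z^x$. The equation says that the formal series $z^aQ(z)W(z)$ is a polynomial. Since $z^aQ(z)$ does not vanish at 0, $W$ is the Taylor series of a rational function whose poles are zeros of $Q$.

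On the positive half-line and on the unit circle, the only zero of $Q$ is the double zero $z=1$. By Pringsheim's theorem [14], a power series with non-negative coefficients and finite radius of convergence $\rho$ is singular at $\rho$. Hence the only possible pole of $W$ in the closed unit disc is $z=1$, of order at most two. Partial fractions give $\omega(x)=\alpha_1x+\alpha_0+o(1)$.

The increments $d(x)=\omega(x+1)-\omega(x)$ are therefore bounded. They satisfy the same equation for $x\ge0$, and they are non-negative for $x<0$. The symmetric random walk with step probabilities proportional to $v_k$ leaves $\mathbb N$ almost surely, so optional stopping gives $d\ge0$. The equation at $x=0$ shows that $\omega$ is not constant on $\mathbb N$. If $Y$ is Poisson with mean $t$, it follows that $\theta-t=\mathrm{Cov}\{Y,\omega(Y)\}>0$. This proves C3.

For the renormalized kernel, $\omega$ is a non-negative harmonic function of an irreducible Markov chain on $\mathbb N$. Outside $\{0,\dots,a-1\}$ this chain moves as a symmetric random walk, so it is recurrent. Hence $\omega$ is constant and $f$ is Poisson. ∎

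### Auxiliary results

On its original range, $\beta_{n,k}(z)=n\{F(1/n,z/n)-F(0,0)\}$, where $F(\xi,\eta)=(1-\xi)^{k-1}(1-\eta)^{-k}$. This function is smooth on the relevant compact rectangle. Taylor's formula and the linear continuation give, for all $z\ge0$,

$$|\beta_{n,k}(z)|\le C(1+z),\quad|\beta'_{n,k}(z)|\le C,\quad|\beta_{n,k}(z)-(1-k+kz)|\le C(1+z)^2/n. \tag{18}$$

Also $\beta'_{n,k}\to k$ locally uniformly.

Put $R(g)=1+\max_k\|S_kg\|$. Then, with $C$ depending only on the kernel,

$$\|b_h(g)\|+\sum_x|\tau_{n,k}(g)(x)|\le CR(g),\qquad R(g)\le C\{1+\|b_h(g)\|\}. \tag{19}$$

The first bound follows from (18), the Cauchy–Schwarz inequality and $\|(1+x/m)g\|\le2$. The second holds because the $S_kg$ are non-negative, so that C2 gives $cS_kg(x)\le b_h(g)(x)+Cg(x)$.

We use the weighted norms

$$|e|_1=\sum_x(1+x)^a|e(x)|,\qquad|e|_2^2=\sum_x(1+x)^{2a}e^2(x).$$

Note that $|e|_2\le|e|_1$. If $\mathbb EX^a<\infty$, the strong law and Scheffé's lemma give $|f_n-f|_1\to0$ almost surely.

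**Lemma A.1.** *There is $\varepsilon>0$ such that, on the convex set $\mathcal G$ of p.m.f.s $g$ with $|g|_1<\infty$ and $\|g-f\|\le\varepsilon$,*

$$m(g)\ge c,\qquad c\,m(g)^a\le R(g)\le C|g|_1,\qquad\inf_h\|b_h(g)\|\ge cR(g). \tag{20}$$

*For every $\eta>0$, the probability $\Pr(\|f_n-f\|>\eta)$ is exponentially small in $n$. If $r\ge1$ and $\mathbb EX^{ar}<\infty$, then*

$$\mathbb E\{R(f_n)^r;\ \|f_n-f\|>\eta\}\ \text{ is exponentially small,} \tag{21}$$

*and the variables $R(f_n)^r$ are uniformly integrable.*

*Proof.* Fix $x_0\ge1$ with $f(x_0)>0$ and take $\varepsilon\le f(x_0)/2$. Then $m\ge c$ and $R(g)\ge S_{-a}g(x_0+a)\ge cm^a$. For $k>0$, $\|S_kg\|\le C|g|_1$. For $k<0$, $\|S_kg\|\le m^{|k|}\le|g|_1$ by Jensen's inequality.

By (19), the last bound in (20) only requires $\|b_h(g)\|\ge c$. If this failed for every $\varepsilon$, there would be $g_j\to f$ in $\ell^2$ and $h_j\to h$ with $\|b_{h_j}(g_j)\|\to0$. Then $R(g_j)$ is bounded, and so is $m(g_j)$. Along a subsequence $m(g_j)\to t$, and $t\ge\theta$ by Fatou's lemma. Pointwise limits give $L_{h,t}f\equiv0$, contrary to C3.

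We have $\mathbb E\|f_n-f\|\le n^{-1/2}$, and changing one observation moves $f_n$ by at most $2/n$. The bounded differences inequality [15] gives the exponential bound. It also holds conditionally on any one $X_i$, uniformly in its value. Since each observation is at most $n\hat\theta$, we have $\|S_kf_n\|\le n^k$ for $k>0$. Hence

$$R(f_n)\le2+n^a+\hat\theta^a.$$

Together with $\hat\theta^{ar}\le n^{-1}\sum_iX_i^{ar}$, this proves (21). Finally, on $\mathcal G$ we have $R(f_n)^r\le Cn^{-1}\sum_i(1+X_i)^{ar}$, which is uniformly integrable. ∎

Let $\partial_e$ denote differentiation in a direction $e$ with $|e|_1<\infty$, and let $m(e)=\sum_xxe(x)$.

**Lemma A.2.** *For $g\in\mathcal G$,*

$$\partial_eS_kg=S_{k,m}e-k\frac{m(e)}mS_kg, \tag{22}$$

$$\|\partial_eS_kg\|+\sum_x|\partial_e\tau_{n,k}(g)(x)|\le CR(g)|e|_1. \tag{23}$$

*If $\mathbb EX^a<\infty$ and $|g_n-f|_1\to0$, then $S_kg_n\to S_kf$ in $\ell^2$ and $\tau_{n,k}(g_n)\to\tau_k(f)$ in $\ell^1$. The same holds for their derivatives in a fixed direction $e$.*

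*Proof.* Equation (22) follows from (4). For $k>0$ we have $\|S_{k,m}e\|\le C|e|_1$. For $k<0$, (20) gives $\|S_{k,m}e\|\le m^{|k|}\|e\|\le CR(g)|e|_1$.

Write $\tau_{n,k}=\frac n{n-1}g(1-g)+\phi_nS_kg$, where $\phi_n(x)=\beta_{n,k}(x/m)g(x)$. Then

$$\partial_e\phi_n(x)=\beta_{n,k}(x/m)e(x)-\frac{m(e)}m\,\frac xm\,\beta'_{n,k}(x/m)\,g(x).$$

By (18), $\|\phi_n\|\le C$ and $\|\partial_e\phi_n\|\le C|e|_1$. The product rule and the Cauchy–Schwarz inequality give (23). The limits follow from these formulae, from $m(g_n)\to\theta$ and from dominated convergence. ∎

Let $X_0$ be a further independent copy of $X$. Put $\Delta=\delta_{X_1}-\delta_{X_0}$ and $f_n'=f_n-\Delta/n$. Then $f_n'$ has the law of $f_n$ and is independent of $X_1$. By exchangeability, any map $\Phi$ with $\mathbb E\|\Phi(f_n)\|<\infty$ satisfies

$$\mathbb E\langle f_n-f,\Phi(f_n)\rangle=\mathbb E\big[\{\Phi(f_n)-\Phi(f_n')\}(X_1)\big]. \tag{24}$$

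If one of $f_n,f_n'$ lies outside $\mathcal G$, then for large $n$ both are at distance more than $\varepsilon/2$ from $f$. Lemma A.1 therefore applies to that event.

Suppose $\mathbb EX^a<\infty$. Given $X_1=x$, the mean of $\Delta$ is $\delta_x-f$, and $S_{k,\theta}\delta_x(x)=0$. By (22), the conditional mean of $(\partial_\Delta S_kf-\Delta)(X_1)$ is $-\tau_k(f)(x)/f(x)$. Hence

$$\mathbb E\big[\{\partial_\Delta b_h(f)\}(X_1)\big]=-T_h. \tag{25}$$

### Proof of Theorem 2.2

If $\mathbb EX^{2a}<\infty$, the bound $\|\hat f_{n,h}\|\le C(2+n^a+\hat\theta^a)$ shows that MISE is finite and continuous in $h$. Conversely, on the event $X_2=x_0$ we have $\hat f_{n,h}(x_0+a)\ge cs\,n^{-a-1}X_1^a$. So a finite MISE at some $h>0$ requires $\mathbb EX^{2a}<\infty$.

Assume this moment is finite. By (5),

$$\mathrm{MISE}(h)=\mathrm{MISE}(0)+s^2\,\mathbb EB_h(f_n)+2s\,\mathbb E\langle f_n-f,b_h(f_n)\rangle.$$

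Lemma A.2 and the uniform integrability of $R(f_n)^2$ give $\mathbb E\|S_kf_n-S_kf\|^2\to0$. The $v_k$ are bounded, so $\mathbb EB_h(f_n)\to B_h$ uniformly in $h$.

By (24), $n\mathbb E\langle f_n-f,b_h(f_n)\rangle=\sum_k\mathbb E\{v_k(X_1,h)Z_{n,k}\}$, where

$$Z_{n,k}=\{n(S_kf_n-S_kf_n')-\Delta\}(X_1).$$

Integrating along the segment from $f_n'$ to $f_n$, Lemma A.2 gives $Z_{n,k}\to(\partial_\Delta S_kf-\Delta)(X_1)$ almost surely. When both endpoints lie in $\mathcal G$, (20) and (23) give

$$|Z_{n,k}|\le C|\Delta|_1(|f_n|_1+|f_n'|_1).$$

This bound is uniformly integrable, since $|\Delta|_1$ is square integrable and $|f_n|_1$, $|f_n'|_1$ converge in mean square. The complementary event is negligible by (21). Thus $Z_{n,k}$ converges in mean, and (25) yields $n\mathbb E\langle f_n-f,b_h(f_n)\rangle\to-T_h$ uniformly in $h$. This proves (8).

By (20), $\inf_hB_h>0$, and $T_h$ is bounded. The inequality $\mathrm{MISE}(h_{\rm opt})\le\mathrm{MISE}(0)$ therefore forces $h_{\rm opt}=O(1/n)$. Moreover,

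$$n^2\{\mathrm{MISE}(y/n)-\mathrm{MISE}(0)\}\to By^2-2Ty$$

uniformly for bounded $y\ge0$. The limit has the unique minimizer $\kappa$, which gives (9). ∎

### Proof of Theorem 2.3

(i) Let $D_h=\hat f_{n,h}-f_n$, and let $D_{h,-i}$ be its leave-one-out version. From (2),

$$\mathrm{CV}(h)-\mathrm{CV}(0)=\|D_h\|^2-\frac2n\sum_i\{D_{h,-i}(X_i)-D_h(X_i)\}.$$

If $\hat\theta=0$, the sum vanishes and (11) is immediate. Otherwise, let $X_i=x$. Deleting $X_i$ has three effects:

- it lowers the frequency of $x$ by $\{1-f_n(x)\}/(n-1)$;
- it multiplies the other frequencies by $n/(n-1)$;
- it multiplies $\hat\theta$ by $\frac n{n-1}\{1-x/(n\hat\theta)\}$.

Hence it multiplies $S_kf_n(x)$ by $1+\beta_{n,k}(x/\hat\theta)/n$. Only the original range of (10) is used. Indeed $x\le n\hat\theta$ always, and if $k>0$ and $S_kf_n(x)>0$, the sample contains both $x$ and $x+k$, so $2x\le n\hat\theta$. When the deleted sample consists of zeros, the formula agrees with the convention $S_{k,0}\delta_0=0$. Summing over $i$ gives (11). Lemma A.2 gives (12).

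(ii) Let $U$ be the proportion of pairs $i<j$ with $X_i=X_j$. Then

$$\mathrm{CV}(0)=\frac1n-\frac{n+1}nU,\qquad\mathbb EU=\|f\|^2,\qquad\mathrm{Var}\,U=\frac4n\mathrm{Var}\{f(X)\}+O(n^{-2}). \tag{26}$$

In particular $\mathbb E\{\mathrm{CV}(0)\}=\mathrm{MISE}(0)-\|f\|^2$. By (11), the remainder in (13) equals

$$-\frac{2s}n\big\{\mathbb ET_{n,h}(f_n)+n\mathbb E\langle f_n-f,b_h(f_n)\rangle\big\}.$$

The first term in braces tends uniformly to $T_h$, by (12), (19) and the uniform integrability of $R(f_n)$. The second tends uniformly to $-T_h$, as shown above.

(iii) We have

$$S_kf_n-S_kf=\begin{cases}S_{k,\hat\theta}(f_n-f)+\{(\theta/\hat\theta)^k-1\}S_kf,&k>0,\\ S_{k,\theta}(f_n-f)+(\hat\theta^{|k|}-\theta^{|k|})S_{k,1}f_n,&k<0.\end{cases}$$

When $f_n\in\mathcal G$, the norm of this difference is at most $C(|f_n-f|_2+|\hat\theta-\theta|+|\hat\theta-\theta|^a)$. Under $\mathbb EX^{4a}<\infty$, the usual moment bounds for sums of independent centred variables give $\mathbb E|f_n-f|_2^4=O(n^{-2})$ and $\mathbb E|\hat\theta-\theta|^{4a}=O(n^{-2a})$. With (21) for $r=4$, we obtain $\mathbb E\|b_h(f_n)-b_h(f)\|^4=O(n^{-2})$. Hence $\mathrm{Var}\{B_h(f_n)\}=O(1/n)$ uniformly in $h$.

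Also $\mathbb ET_{n,h}^2(f_n)=O(1)$ by (19). The standard deviation of (11) is therefore $O(s^2n^{-1/2}+s/n)$. Combining this with (26) and $2sn^{-3/2}\le s^2/n+n^{-2}$ proves (14). ∎

### Proof of Theorem 2.4

(i) Put $D=D_{\hat h}$ and $\hat s=\min(\hat h,1)$. Since $\mathrm{CV}(\hat h)\le\mathrm{CV}(0)$, Equations (11) and (19) give

$$\|D\|^2=\hat s^2B_{\hat h}(f_n)\le\frac{C\hat s}nR(f_n)\le\frac Cn(1+\|D\|).$$

Hence $\|D\|\le Cn^{-1/2}$.

Now let $f_n\in\mathcal G$ and write $R=R(f_n)$. By (20), $B_{\hat h}(f_n)\ge cR^2$, so the first inequality gives $\hat s\le C/(nR)$. For all $n$ beyond a non-random threshold, this implies

$$\hat h\le\frac C{nR}<1,\qquad\|D\|\le\frac Cn. \tag{27}$$

By C1, for $h\le1$ we have $D_h=hb_0(f_n)+O(h^2R)$ and $dD_h/dh=b_0(f_n)+O(hR)$ in $\ell^2$. Differentiating (11) for $h\le C/(nR)$ gives

$$\mathrm{CV}'(h)=2hB_0(f_n)-\frac2nT_{n,0}(f_n)+O(h^2R^2+hR/n),$$

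and the remainder is $O(n^{-2})$.

If $\hat h>0$, this derivative vanishes at $\hat h$, so $n\hat h=T_{n,0}(f_n)/B_0(f_n)+O\{1/(nR^2)\}$. If $\hat h=0$, then $\mathrm{CV}'(0)=-2T_{n,0}(f_n)/n\ge0$. In both cases,

$$\Big|n\hat h-\frac{\{T_{n,0}(f_n)\}_+}{B_0(f_n)}\Big|\le\frac C{nR^2}. \tag{28}$$

By the Borel–Cantelli lemma, almost surely $f_n\in\mathcal G$ for all large $n$. This proves (i).

(ii) If $\mathbb EX^a<\infty$, combine (12) and (28). If also $T<0$, the formula obtained for $\hat h>0$ has a negative right-hand side for large $n$, so $\hat h=0$.

Suppose $\mathbb EX^a=\infty$. By (27) it suffices to show that $\limsup R(f_n)=\infty$. If $\theta=\infty$, this follows from $R(f_n)\ge c\hat\theta^a$. If $\theta<\infty$, then whenever $X_n\ge a$,

$$R(f_n)\ge S_af_n(X_n-a)\ge cX_n^a/(n\hat\theta^a).$$

The second Borel–Cantelli lemma gives $\limsup X_n^a/n=\infty$ almost surely.

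(iii) Since $\mathbb EX^2<\infty$, (18) gives

$$|T_{n,0}(f_n)-T_0(f_n)|\le\frac CnR(f_n)\,\frac1n\sum_i(1+X_i/\hat\theta)^2=O_p(1/n).$$

As $T>0$, (28) yields $n\hat h=T_0(f_n)/B_0(f_n)+O_p(1/n)$.

Let $T(g,t)$ and $B(g,t)$ denote $T_0(g)$ and $B_0(g)$ with the mean replaced by a free variable $t$. Each is a finite sum of integer powers of $t$ multiplied by linear or quadratic forms in $g$. The linear forms have bounded coefficients. The matrices of the quadratic forms vanish for $|x-y|>2a$ and have entries $O\{(1+x)^{2a}\}$. All these forms are continuous for $|\cdot|_2$, so the ratio is smooth near $(f,\theta)$. With $e_n=f_n-f$, Taylor's formula gives

$$n\hat h-\kappa=\frac1n\sum_i\psi(X_i)+O_p\big(|e_n|_2^2+|\hat\theta-\theta|^2+1/n\big).$$

The same description of the forms shows that

$$|\psi(y)|\le C\Big\{1+y+(1+y)^{2a}\sum_{|j|\le2a}f(y+j)\Big\},$$

with $f=0$ on the negative integers. Using $f(y)f^2(y+j)\le f^3(y)+f^3(y+j)$, we get

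$$\mathbb E\psi^2(X)\le C\Big\{1+\mathbb EX^2+\sum_y(1+y)^{4a}f^3(y)\Big\}. \tag{29}$$

The last sum is at most $\{\mathbb E(1+X)^{4a/3}\}^3$, which is finite.

It remains to show that $|e_n|_2^2=o_p(n^{-1/2})$. Put $l_n=n^{3/(4a)}$. The terms with $x\le l_n$ have expectation at most

$$n^{-1}\mathbb E\{(1+X)^{2a};X\le l_n\}=o(l_n^{2a/3}/n)=o(n^{-1/2}).$$

Since $n\Pr(X>l_n)\to0$, with probability tending to one no observation exceeds $l_n$. The remaining terms then sum to at most

$$[\mathbb E\{(1+X)^a;X>l_n\}]^2=o(l_n^{-2a/3})=o(n^{-1/2}).$$

The central limit theorem completes the proof of (iii).

(iv) Here $\alpha>a\ge2$, so $\mathbb EX^a<\infty$ and $|e_n|_2\to0$ almost surely. The right-hand side of (29) is finite because $3\alpha>4a-2$.

Expand $T(f+e_n,\theta)$ and $B(f+e_n,\theta)$ in $e_n$. By the argument for (29), the linear terms are averages of independent centred variables of finite variance, hence $O_p(n^{-1/2})$. Replacing $\theta$ by $\hat\theta$ also costs $O_p(n^{-1/2})$. The quadratic term of $T$ is at most $C\|(1+x)e_n\|\,|e_n|_2=o_p(n^{-1/2})$. The quadratic term of $B$ is $\|L_{0,\theta}e_n\|^2$, which tends to zero. Therefore

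$$n\hat h-\kappa=-\{\kappa/B+o_p(1)\}\,\|L_{0,\theta}e_n\|^2+O_p(n^{-1/2}).$$

Let $M=\max_{i\le n}X_i$. Then $n^{-1/\alpha}M$ converges in distribution to a positive Fréchet variable. Since the $S_{k,\theta}f_n$ are non-negative, with probability tending to one

$$L_{0,\theta}e_n(M-a)\ge cM^a/n-CM^{a-1-\alpha}-C\|e_n\|.$$

The first term has order $n^{a/\alpha-1}$, with $a/\alpha-1>-1/4$, and it dominates the other two. Hence $\sqrt n\|L_{0,\theta}e_n\|^2\to\infty$ in probability. ∎

### Proof of Theorem 2.5

We have

$$\mathrm{MISE}_{\rm cv}-\mathrm{MISE}(0)=\mathbb E\|D\|^2+2\,\mathbb E\langle f_n-f,D\rangle.$$

By (27), Theorem 2.4(i) and Lemma A.1, $\mathbb E\|D\|^2=O(n^{-2})$. The Cauchy–Schwarz inequality gives the first assertion.

Assume now that $\mathbb EX^a<\infty$. Define

$$G_n(g)=\frac{\{T_{n,0}(g)\}_+}{B_0(g)}\,b_0(g)\quad\text{for }g\in\mathcal G,$$

and $G_n=0$ elsewhere. By (19) and (20), $\|G_n\|\le C$. When $f_n\in\mathcal G$ and $n$ is large, (27), (28) and $\|b_{\hat h}(f_n)-b_0(f_n)\|\le C\hat hR(f_n)$ give $\|nD-G_n(f_n)\|\le C/n$. Outside $\mathcal G$, $\|nD\|\le C\sqrt n$, and this event has exponentially small probability. Using (24),

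$$n^2\{\mathrm{MISE}_{\rm cv}-\mathrm{MISE}(0)\}=\mathbb E\|G_n(f_n)\|^2+2\,\mathbb EY_n+O(n^{-1/2}), \tag{30}$$

where $Y_n=n\{G_n(f_n)-G_n(f_n')\}(X_1)$. By bounded convergence, the first term tends to $\kappa^2B$.

On $\mathcal G$ we have the bounds

$$|T_{n,0}|\le CR,\qquad cR\le\|b_0\|\le CR,\qquad|\partial_eT_{n,0}|+\|\partial_eb_0\|\le CR|e|_1.$$

The powers of $R$ cancel in the derivative of $T_{n,0}\,b_0/B_0$, whose norm is thus at most $C|e|_1$. Taking the positive part preserves this bound almost everywhere along segments. Since $\mathcal G$ is convex,

$$\|G_n(g)-G_n(g')\|\le C|g-g'|_1,\qquad g,g'\in\mathcal G.$$

When $f_n,f_n'\in\mathcal G$, it follows that

$$|Y_n|\le C\{(1+X_0)^a+(1+X_1)^a\},$$

which is integrable. On the complementary event $|Y_n|\le Cn$, and its contribution vanishes. Thus (30) is bounded, which proves the $O(n^{-2})$ assertion.

If $T<0$, then $\kappa=0$ and almost surely $Y_n=0$ for large $n$. By dominated convergence, (30) tends to zero.

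If $T>0$, then almost surely $T_{n,0}$ is positive on the whole segment from $f_n'$ to $f_n$ for large $n$. Lemma A.2 gives

$$Y_n\to\{\psi(X_1)-\psi(X_0)\}\,b(X_1)+\kappa\,\{\partial_\Delta b_0(f)\}(X_1)\quad\text{almost surely.}$$

By dominated convergence and (25), $\mathbb EY_n\to\Gamma/2-\kappa T$. The limit of (30) is therefore

$$\kappa^2B-2\kappa T+\Gamma=\Gamma-T^2/B,$$

which is (17). Subtracting (9) gives the last assertion. ∎
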